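# Strong Limits of Deep Residual Networks: A Sharp Criterion and the Dynamics after Explosion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Cont, Rossier and Xu proved that a residual network whose weights are increments of Itô processes converges in mean square to a differential equation as its depth $L$ grows. Their theorem assumes moment bounds on the hidden states and on the limit. We determine when its conclusion actually holds, for activations that are smooth at zero and have slopes $a_\pm$ at $\pm\infty$. With residual branches scaled by $L^{-\alpha}$ and width at least two, the necessary and sufficient condition is $\sigma''(0)=0$ and $a_+=a_-$ when $\alpha=0$. It is $a_+=a_-$ when $0<\alpha<1/6$, and there is no condition when $\alpha\ge1/6$. Under this criterion we prove convergence in every $L^p$ at the optimal rate, without moment assumptions. For GELU, SiLU and softplus, the diffusive limit explodes with positive probability. We show that the network follows the limit until explosion and then grows exponentially in $\sqrt L$. When the noise entries within each row are nonnegatively correlated, a nonlinear eigenvalue problem gives the growth rate and direction.

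## 1 Introduction

A residual network (He et al., 2016) of width $d$ and depth $L$ transforms an input $x\in\mathbb R^d$ by successive small corrections. We study the recursion

$$h_0=x,\qquad h_{k+1}=h_k+L^{-\alpha}\sigma_d(A_kh_k+b_k),\qquad 0\le k<L,\tag{1}$$

where $\sigma_d$ applies an activation $\sigma:\mathbb R\to\mathbb R$ to each coordinate. The weights and hidden states depend on $L$, which we omit from the notation.

### 1.1 Connection to previous work

Guided by experiments on trained networks, Cohen et al. (2021) model $(A_k,b_k)$ as a trend of size $L^{-\beta}$ plus an increment of an Itô process. Their main result, Theorem 4.4, is the strong limit

$$\lim_{L\to\infty}\mathbb E\Big[\sup_{0\le t\le1}|h_{\lfloor Lt\rfloor}-H_t|^2\Big]=0.\tag{2}$$

If $0<\alpha<1$ and $\alpha+\beta=1$, then $H$ solves a linear ODE. If $\alpha=0$ and $\beta\ge1$, it solves an SDE with a quadratic drift proportional to $\sigma''(0)$. The theorem requires a $C^3$ activation with bounded third derivative, Hölder continuous coefficients, and the bounds

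$$\sup_L\mathbb E\max_k|h_k|^{p_1}<\infty,\qquad \mathbb E\sup_t|H_t|^{p_2}<\infty\qquad\text{for some }p_1>4,\ p_2>2.\tag{3}$$

Cont, Rossier and Xu (2022) give the full proofs, which build on Higham, Mao and Stuart (2002). Since (3) concerns the solution rather than the data, the theorem does not say which activations and scalings it covers.

For i.i.d. Gaussian layers, Peluchetti and Favaro (2020) had obtained the SDE as a limit in law. They point out that it may explode and that $\sigma''(0)=0$ prevents this. Li, Nica and Roy (2022) give an explosion criterion for a different equation, the covariance SDE of wide networks.

Marion et al. (2025) and Hayou (2023) study depth limits with a centered weight matrix placed outside the activation, which makes the hidden state a martingale. The former explicitly leave aside the architecture (1). Recent work treats correlated initializations (Benning, Nourdin and Peccati, 2026) and training dynamics (Chizat, 2025). To our knowledge, no earlier result characterizes when (2) holds or describes (1) after explosion.

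### 1.2 Our contributions

Suppose that $\sigma(u)\approx u+\gamma u^2$ near zero and $\sigma(u)\approx a_\pm u$ near $\pm\infty$. Consider the condition

$$\begin{cases}\gamma=0\ \text{ and }\ a_+=a_-,&\text{if }\alpha=0,\\ a_+=a_-,&\text{if }0<\alpha<1/6,\\ \text{no restriction},&\text{if }1/6\le\alpha<1.\end{cases}\tag{$\star$}$$

Our main result, Theorem 3.4, shows that for $d\ge2$, condition $(\star)$ is necessary and sufficient for (2) to hold for all admissible weights. Under $(\star)$ we prove (3) for all exponents, remove the Hölder assumptions, and obtain the optimal rate in every $L^p$. When $(\star)$ fails, both (2) and (3) already fail at the Gaussian initialization.

Two further results describe what happens without $(\star)$. Theorem 3.3 gives convergence in probability up to the explosion time, assuming only a second-order expansion of $\sigma$ at zero. Theorem 3.5 describes the network after that time.

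### 1.3 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, and $v^i$ for the coordinates of a vector. For $v\in\mathbb R^d$, let $\hat v=(v,1)\in\mathbb R^{d+1}$. Set $t_k=k/L$, $\Delta_kW=W_{t_{k+1}}-W_{t_k}$, $\Delta h_k=h_{k+1}-h_k$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{t_k}]$.

The positive constants $c,C$ are deterministic, do not depend on $L,k,t$, and may change from line to line. The relation $f\asymp g$ means $cg\le f\le Cg$. The variables $Z,Z'$ are independent standard Gaussians.

## 2 Scaling Hypotheses

Throughout, $x$ is deterministic, $0\le\alpha<1$ and $\alpha+\beta\ge1$. This range includes both regimes of Cohen et al. Let $B$ be a multidimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. We collect the parameters of a layer in $\Theta_k=(A_k,b_k)\in\mathbb R^{d\times(d+1)}$.

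**Hypothesis A (Itô weights).** We have

$$\Theta_k=L^{-\beta}\bar\Theta_{t_k}+\Delta_kW,\qquad W_t=\int_0^tU_s\,ds+V_t,\qquad V_t=\int_0^tq_s\,dB_s,$$

where $\bar\Theta$ is deterministic and continuous, and $U,q$ are progressively measurable and bounded by a deterministic constant.

Hypothesis A is always in force. Let $\Sigma_t^i\in\mathbb R^{(d+1)\times(d+1)}$ be the density of the quadratic covariation of the $i$-th row of $V$, and let $S^i_t$ be its upper left $d\times d$ block. Put

$$Q_i(t,v)=\hat v^\top\Sigma^i_t\hat v,\qquad Q=(Q_1,\dots,Q_d).$$

The next hypothesis is needed only for the divergence results.

**Hypothesis B (Nondegenerate noise).** Almost surely, $\Sigma_t^i\succeq cI$ and $|\Sigma^i_t-\Sigma^i_s|\le\omega(|t-s|)$ for all $i,s,t$. Here $\omega$ is deterministic and nondecreasing, with $\omega(0+)=0$.

**Remark 2.1 (Gaussian initialization).** Take $\bar\Theta=0$ and $W=(s_AB^A,s_bB^b)$, where $s_A,s_b>0$ and the entries of $B^A,B^b$ are independent standard Brownian motions. The weights are then independent centered Gaussians with variances $s_A^2/L$ and $s_b^2/L$. Both hypotheses hold.

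## 3 Deep Network Limit

### 3.1 Setup and assumptions

All our activations are Borel functions such that, for some $\gamma\in\mathbb R$,

$$\sigma(u)=u+\gamma u^2+o(u^2)\qquad(u\to0).\tag{4}$$

Thus $\gamma=\sigma''(0)/2$ when that derivative exists. The limit equation is

$$dH_t=\Gamma_t\hat H_t\,dt+\mathbf 1_{\alpha=0}\big(dW_t\,\hat H_t+\gamma Q(t,H_t)\,dt\big),\qquad H_0=x,\tag{5}$$

where $\Gamma_t=\mathbf 1_{\alpha+\beta=1}\bar\Theta_t$. Its coefficients are locally Lipschitz, so it has a unique maximal solution. Define

$$\rho_R=\inf\{t\in[0,1]:|H_t|\ge R\},\qquad\zeta=\lim_{R\to\infty}\rho_R,$$

with $\inf\emptyset=\infty$. We read (2) as including the assertion that $\zeta=\infty$ almost surely. If $\alpha>0$ or $\gamma=0$, equation (5) is linear, so $\zeta=\infty$ and $\sup_t|H_t|$ has moments of all orders.

Errors will be measured by

$$\varepsilon_L=\eta_L+\begin{cases}L^{-1/2},&\alpha=0,\\L^{-\min(\alpha,1-\alpha)},&\alpha>0,\end{cases}\qquad\eta_L=\sup_t\big|L^{1-\alpha-\beta}\bar\Theta_{\lfloor Lt\rfloor/L}-\Gamma_t\big|.$$

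The term $\eta_L$ is the discretization error of the trend, and it tends to zero.

**Assumption 3.1 (Asymptotically linear activation).** The function $\sigma$ is continuous, and the remainder in (4) is $O(|u|^3)$. For some $a_\pm\in\mathbb R$ and $\theta\in[0,1)$, we have $\sigma(u)=a_\pm u+O(|u|^\theta)$ as $u\to\pm\infty$.

**Assumption 3.2 (Smooth rectifier).** Assumption 3.1 holds with $\gamma>0$ and $a_+>a_-$. The derivative $\sigma'$ is bounded and Lipschitz, and $\sigma(u)+\sigma(-u)\ge0$ for all $u$.

The table lists common activations, normalized as in (4). All satisfy Assumption 3.1, and the last three satisfy Assumption 3.2.

| Activation | $\gamma$ | $(a_-,a_+)$ | $(\star)$ holds for |
|---|---|---|---|
| $\tanh u$, $\arctan u$, $\sin u$ | $0$ | $(0,0)$ | every $\alpha$ |
| GELU, $2u\,\mathbb P(Z\le u)$ | $\sqrt{2/\pi}$ | $(0,2)$ | $\alpha\ge1/6$ |
| SiLU, $2u/(1+e^{-u})$ | $1/2$ | $(0,2)$ | $\alpha\ge1/6$ |
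| softplus, $2\log\frac{1+e^u}{2}$ | $1/4$ | $(0,2)$ | $\alpha\ge1/6$ |

Finally, set $m(r)=\mathbb E\sigma(rZ)$ and $\kappa=(a_+-a_-)/\sqrt{2\pi}$.

### 3.2 Informal derivation of the criterion

This subsection is heuristic and is not used in the proofs. A pre-activation is roughly Gaussian with standard deviation $r\asymp|\hat h_k|/\sqrt L$. Each layer therefore adds a mean of about $L^{-\alpha}m(r)$ to each coordinate.

For small $r$ we have $m(r)\approx\gamma r^2$, which gives the quadratic drift in (5) when $\alpha=0$. For large $r$ we have $m(r)\approx\kappa r$. If $\kappa\ne0$, a state much larger than $\sqrt L$ grows by a factor $1+cL^{-1/2-\alpha}$ per layer, hence by $\exp(cL^{1/2-\alpha})$ in total. Equation (5) contains no trace of this mechanism.

The noise in $\log|\hat h_k|$ has size $L^{-\alpha}$. It carries the state above $\sqrt L$ with probability about $\exp(-cL^{2\alpha}\log^2L)$. These paths dominate the moments exactly when $2\alpha<1/2-\alpha$, that is, when $\alpha<1/6$.

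### 3.3 Statement of the results

We begin with what holds without any growth or moment condition.

**Theorem 3.3 (Asymptotic behavior before explosion).** *Assume (4). For every $R>|x|$,*

$$\max_{k:\ t_k\le\rho_R\wedge1}|h_k-H_{t_k}|\longrightarrow0\quad\text{in probability}.$$

*This error is $O_{\mathbb P}(\varepsilon_L)$ if the remainder in (4) is $O(|u|^3)$. If $\sup_L\mathbb E\max_k|h_k|^p<\infty$ for some $p>0$, then $\zeta=\infty$ almost surely and $\mathbb E\sup_t|h_{\lfloor Lt\rfloor}-H_t|^{p'}\to0$ for $0<p'<p$.*

The last assertion contains the theorem of Cohen et al. Our main result decides when the moment bound is true.

**Theorem 3.4 (Criterion for strong convergence).** *Let Assumption 3.1 hold.*

***Convergence.*** *If $(\star)$ holds, then (2) holds, and for every $p\ge2$,*

$$\sup_L\Big\|\max_k|h_k|\Big\|_p<\infty,\qquad\Big\|\max_k|h_k-H_{t_k}|\Big\|_p\le C_p\,\varepsilon_L.\tag{6}$$

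***Divergence.*** *Under Hypothesis B, the following statements hold for every input.*

*(a) If $\alpha=0$ and $\gamma\ne0$, then $\mathbb P(\zeta\le T)>0$ for every $T\in(0,1]$.*

*(b) If $\alpha<1/6$, $a_+\ne a_-$ and $d\ge2$, then for the Gaussian initialization and every $p>0$,*

$$\lim_{L\to\infty}L^{\alpha-1/2}\log\mathbb E|h_L|^p=p\,|\kappa|\,s_A\sqrt d.\tag{7}$$

*(c) If $\alpha<1/6$ and Assumption 3.2 holds, then $\mathbb E|h_L|^2\ge\exp(cL^{1/2-\alpha})$ for large $L$.*

*In each of these cases, (2) and the first bound in (3) fail. In particular, for $d\ge2$ the following are equivalent: condition $(\star)$; the limit (2) for all weights satisfying Hypothesis A; and the limit (2) for the Gaussian initialization.*

To describe the network after explosion, define

$$G^L_t=L^{-1/2}\log|\hat h_{\lfloor Lt\rfloor}|,\qquad F^i_t(v)=\kappa\sqrt{v^\top S^i_tv}\quad(1\le i\le d).$$

**Theorem 3.5 (Asymptotic behavior after explosion).** *Let $\alpha=0$, and let Hypothesis B and Assumption 3.2 hold.*

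*(i) There are constants $0<c_-\le c_+$ such that for every $\delta>0$, with probability tending to one,*

$$c_-(t-\zeta)_+-\delta\le G^L_t\le c_+(t-\zeta)_++\delta\qquad\text{for all }t\in[0,1].$$

*(ii) Suppose also that the matrices $S^i_t$ have nonnegative entries. Then $F_t(v_t)=\lambda_tv_t$ has a unique solution with $v_t\in(0,\infty)^d$ and $|v_t|=1$. For every $\delta>0$,*

$$\sup_{0\le t\le1}\Big|G^L_t-\int_{\zeta\wedge t}^t\lambda_s\,ds\Big|\to0,\qquad\sup_{\zeta+\delta\le t\le1}\Big|\frac{h_{\lfloor Lt\rfloor}}{|h_{\lfloor Lt\rfloor}|}-v_t\Big|\to0$$

*in probability. An empty supremum is taken to be zero.*

The proofs are in Appendix A, and several of their ideas have precedents. The localization in Theorem 3.3 is classical for Euler schemes (Gyöngy, 1998). Hutzenthaler, Jentzen and Kloeden (2011) showed that rare events can destroy the moments of such schemes. In their 2012 paper they obtain moment bounds by combining a stopped estimate with a crude bound on the exceptional event, and we follow that plan for (6). Our lower bounds use a change of measure. The comparison of extreme coordinate ratios in Theorem 3.5(ii) comes from nonlinear Perron–Frobenius theory (Lemmens and Nussbaum, 2012).

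### 3.4 Remarks on the results

The powers of $L$ in $\varepsilon_L$ cannot be improved in general; see Appendix A.6. For $\alpha=0$, no function of the weights approximates $H_1$ at a better order than the network does. If $(\star)$ holds and $\bar\Theta$ is Hölder continuous, then (6) and the Borel–Cantelli lemma also give almost sure convergence.

Under Hypothesis B with $\alpha=0$, part (a) shows that (3) forces $\gamma=0$. For these weights the earlier theorem therefore applies only when its quadratic drift vanishes. Theorems 3.3 and 3.5 address the case where that drift is present.

Non-explosion of the limit is not enough for (2). The activation $u+u\tanh^3u$ has $\gamma=0$ and $(a_-,a_+)=(0,2)$. At the Gaussian initialization with $\alpha=0$ and $d\ge2$, the network converges in probability to a linear SDE at rate $L^{-1/2}$. Yet every positive moment of its output diverges.

If the matrices $S^i_t$ are diagonal, squaring the eigenvalue equation shows that $\lambda_t^2/\kappa^2$ is the Perron root of the variance matrix $((S^i_t)_{jj})_{i,j}$. For the Gaussian initialization, $\lambda_t=\kappa s_A\sqrt d$ and $v_t=(1,\dots,1)/\sqrt d$. The direction $v_t$ does not depend on $x$, so two inputs that explode before time one have asymptotically parallel outputs.

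### 3.5 Link with numerical experiments

For trained tanh networks, Cohen et al. report values of $\alpha$ between about $0.5$ and $0.7$, with $\alpha+\beta\approx1$. In this range, (6) holds for every activation satisfying Assumption 3.1.

For ReLU they suggest smoothing the activation and taking $\alpha=0$. With a smooth rectifier and nondegenerate noise, our results show that this model explodes with positive probability. Their trained ReLU networks also have branch signs that vary with the layer, which (1) does not include.

## 4 Conclusion

For asymptotically linear activations, the validity of the strong deep network limit is decided by $\sigma''(0)$, by $a_+-a_-$, and by the position of $\alpha$ relative to $0$ and $1/6$. When the diffusive limit of a smooth rectifier network explodes, the hidden state grows on the scale $e^{c\sqrt L}$. Like the earlier theorem, these results concern weights adapted in the layer variable. They do not cover the anticipating dependence that training may create.

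## Appendix A. Proofs of the Results in Section 3

### A.1 Setup

We use standard stochastic calculus as in Revuz and Yor (1999), including the Burkholder–Davis–Gundy (BDG) inequalities. Recall that a continuous local martingale with $M_0=0$ and $[M]_1\le a$ satisfies $\mathbb P(\sup_t|M_t|\ge s)\le2e^{-s^2/(2a)}$.

Put $u_k=\Theta_k\hat h_k$ and $\xi_k=\sqrt L\,|\Delta_kV|$. Hypothesis A and the conditional form of this inequality give

$$|\Theta_k-\Delta_kV|\le CL^{\alpha-1},\qquad\mathbb E_ke^{c\xi_k^2}\le2.\tag{8}$$

Under Assumption 3.1 we have $|\sigma(u)|\le C|u|$, and hence

$$|\Delta h_k|\le C\big(L^{-1}+L^{-1/2-\alpha}\xi_k\big)|\hat h_k|.\tag{9}$$

In that case all moments of $h_k$ are finite for each fixed $L$.

Write (5) in integral form as $H=\mathcal I(H)$. Let $\pi$ be the projection onto the closed centered ball of radius $R\in(0,\infty]$. If $R=\infty$, assume that $\alpha>0$ or $\gamma=0$. The equation $X=\mathcal I(\pi X)$ then has globally Lipschitz coefficients. Its solution has moments of all orders, and

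$$\|X_s-X_{t_k}\|_p\le C\varepsilon_L\qquad(t_k\le s\le t_{k+1}).\tag{10}$$

The corresponding truncated network is

$$y_0=x,\qquad y_{k+1}=y_k+L^{-\alpha}\sigma_d(\Theta_kz_k),\qquad z_k=(\pi y_k,1).$$

**Lemma A.1 (Stability).** *Suppose that every moment of $\max_k|z_k|$ is bounded in $L$, which is automatic for $R<\infty$. Suppose also that $|\sigma(u)-u-\gamma u^2|\le\delta u^2+K_0|u|^3$ on $\mathbb R$. Then for $p\ge2$,*

$$\Big\|\max_k|y_k-X_{t_k}|\Big\|_p\le C\big(\delta+(1+K_0)\varepsilon_L\big),$$

*where $C$ does not depend on $\delta$ or $K_0$.*

*Proof.* Let $\bar y_t=y_{\lfloor Lt\rfloor}$ and $\mathcal D_n=y_n-\mathcal I(\pi\bar y)_{t_n}$. We bound $\|\max_n|\mathcal D_n|\|_p$ by splitting $\sigma$ into its linear part, its quadratic part and the remainder.

By (8), every $L^p$ norm of $\Theta_kz_k$ is $O(s_L)$, where $s_L=L^{\alpha-1}+L^{-1/2}$. The remainder therefore contributes at most

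$$CL^{1-\alpha}(\delta s_L^2+K_0s_L^3)\le C(\delta+K_0\varepsilon_L).$$

The trend in the linear part differs from the $\Gamma$ integral by at most $\eta_L\max_k|z_k|$.

Suppose $\alpha>0$. The sum $L^{-\alpha}\sum_{k<n}\Delta_kWz_k$ contributes $O(L^{-\alpha})$ by BDG. The quadratic part contributes $O(L^{1-\alpha}s_L^2)=O(L^{\alpha-1}+L^{-\alpha})$.

Suppose $\alpha=0$. The sum $\sum_{k<n}\Delta_kWz_k$ equals the $dW$ integral in $\mathcal I(\pi\bar y)_{t_n}$. What remains in coordinate $i$ is

$$\gamma\sum_{k<n}\Big[\big((\Theta_kz_k)^i\big)^2-\int_{t_k}^{t_{k+1}}z_k^\top\Sigma^i_sz_k\,ds\Big].$$

Replacing $\Theta_k$ by $\Delta_kV$ changes each summand by $O(L^{-3/2})$ in $L^p$. By the Itô isometry, the new summands are martingale differences, and their $L^p$ norms are $O(L^{-1})$. The discrete BDG inequality bounds the total contribution by $CL^{-1/2}$.

In both cases $\|\max_n|\mathcal D_n|\|_p\le CE$, where $E=\delta+(1+K_0)\varepsilon_L$. Now

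$$y_n-X_{t_n}=\mathcal D_n+\mathcal I(\pi\bar y)_{t_n}-\mathcal I(\pi X)_{t_n}.$$

Set $e_n=\|\max_{k\le n}|y_k-X_{t_k}|\|_p$. The Lipschitz property, BDG and (10) give $e_n^2\le CE^2+CL^{-1}\sum_{k<n}e_k^2$. The discrete Grönwall lemma concludes. ∎

For the next two lemmas, set

$$\phi(r)=\min(r,r^2),\qquad r_k=|\hat h_k|/\sqrt L,\qquad r_{k,i}=\sqrt{Q_i(t_k,h_k)/L}.$$

Under Hypothesis B, $r_{k,i}\asymp r_k$.

**Lemma A.2 (Gaussian averages).** *Under Assumption 3.1, for $r>0$,*

$$m(r)=\gamma r^2+O(r^3),\qquad m(r)=\kappa r+O(1+r^\theta).$$

*If $a_+\ne a_-$, then $\mathbb E|\sigma(rZ)-\sigma(rZ')|\ge cr$ for all $r>0$. Under Assumption 3.2, $m\asymp\phi$.*

*Proof.* The two expansions of $\sigma$ hold on all of $\mathbb R$, with remainders $O(|u|^3)$ and $O(1+|u|^\theta)$. Integrating them gives the first claims.

The function $r^{-1}\mathbb E|\sigma(rZ)-\sigma(rZ')|$ is continuous and positive on $(0,\infty)$. By dominated convergence it has a positive limit at zero, and also at infinity when $a_+\ne a_-$.

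Under Assumption 3.2, the even part of $\sigma$ is continuous, nonnegative and not identically zero. Hence $m$ is continuous and positive on $(0,\infty)$, and its two expansions give $m\asymp\phi$. ∎

**Lemma A.3 (One layer).** *Under Hypothesis B and Assumption 3.2,*

$$|\mathbb E_k\sigma(u_k^i)-m(r_{k,i})|\le C\omega(1/L)\phi(r_k)+CL^{\alpha-1}|\hat h_k|.\tag{11}$$

*If $\alpha<1/2$ and $L$ is large, then also $\mathbb E_k|\sigma(u^i_k)-\mathbb E_k\sigma(u^i_k)|\ge cr_k$.*

*Proof.* By Lévy's characterization,

$$(\Delta_kV\hat h_k)^i=\int_{t_k}^{t_{k+1}}\sqrt{Q_i(s,h_k)}\,dw_s$$

for an $(\mathcal F_t)$-Brownian motion $w$ on this interval. Freeze the integrand at $t_k$. The integral becomes $r_{k,i}Z+Y$, where $Z$ is standard Gaussian and independent of $\mathcal F_{t_k}$, and

$$\mathbb E_kY=0,\qquad\mathbb E_kY^2\le C\omega(1/L)^2r_k^2.$$

The function $g(u)=\sigma(u)-u$ satisfies $|g'(u)|\le C\min(1,|u|)$. By Cauchy–Schwarz,

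$$\mathbb E_k|g(r_{k,i}Z+Y)-g(r_{k,i}Z)|\le C\omega(1/L)\,r_k\min(1,r_k).$$

The linear part of $\sigma$ has conditional mean zero at both arguments. Since $\sigma$ is Lipschitz, (8) shows that replacing $\Delta_kV$ by $\Theta_k$ costs at most $CL^{\alpha-1}|\hat h_k|$. This proves (11).

The same decomposition gives

$$\mathbb E_k|\sigma(u_k^i)-\sigma(r_{k,i}Z)|\le C\big(\omega(1/L)+L^{\alpha-1/2}\big)r_k.$$

Lemma A.2 and the triangle inequality give $\mathbb E|\sigma(rZ)-m(r)|\ge cr$. The last claim follows. ∎

### A.2 Proof of Theorem 3.3

Choose $u_*>0$ such that the remainder in (4) is bounded on $[-u_*,u_*]$. Outside this interval, replace $\sigma(u)$ by $u+\gamma u^2$. For every $\delta>0$, the modified activation satisfies the bound of Lemma A.1 with some $K_0$. If the remainder is $O(|u|^3)$, we may take $\delta=0$.

Apply the lemma to this activation with radius $R+1$. It shows that $\max_k|y_k-X_{t_k}|$ tends to zero in $L^2$, at rate $\varepsilon_L$ when $\delta=0$ is allowed.

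By uniqueness, $X=H$ on $[0,\rho_R\wedge1]$. Moreover, $\max_k|\Theta_k|\to0$ almost surely. Thus, with probability tending to one,

$$\max_k|y_k-X_{t_k}|<1\qquad\text{and}\qquad(R+2)\max_k|\Theta_k|\le u_*.$$

On this event neither modification acts while $t_k\le\rho_R$, so $y_k=h_k$ for these $k$. This proves the first two assertions.

Since $R$ is arbitrary, $\max_k|h_k|\to\infty$ in probability on $\{\zeta\le1\}$. A uniform moment bound therefore forces $\zeta=\infty$ almost surely. By continuity of $H$, we then have $\sup_t|h_{\lfloor Lt\rfloor}-H_t|\to0$ in probability. Fatou's lemma gives $\mathbb E\sup_t|H_t|^p<\infty$, and uniform integrability gives convergence for every $p'<p$. ∎

### A.3 Proof of Theorem 3.4: convergence

Assume $(\star)$. It suffices to bound the moments of $h^*=\max_k|\hat h_k|$ for large $L$. Indeed, Lemma A.1 with $R=\infty$ and $\delta=0$ then gives (6). The limit (2) follows because $\sup_t|H_t-H_{\lfloor Lt\rfloor/L}|\to0$ in $L^2$ by dominated convergence.

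**Step 1: the stopped network.** Define

$$(R_L,\chi_k)=\begin{cases}(L^\alpha,\ \xi_k^2),&\alpha>0,\\ \big(L^{1/4},\ \min(\xi_k^3,L^{1/4}\xi_k^2)\big),&\alpha=0.\end{cases}$$

Let $\tau$ be the first $k\le L$ with $|\hat h_k|\ge R_L$, or $\infty$ if there is none.

The function $g(u)=\sigma(u)-u$ satisfies $|g(u)|\le C\min(|u|,|u|^j)$. We take $j=2$ if $\alpha>0$, and $j=3$ if $\alpha=0$, which is possible because then $\gamma=0$. Comparing $|u+u'|$ with $2\max(|u|,|u'|)$ gives

$$|g(u+u')|\le C\min(|u|,|u|^j)+C|u'|.$$

Apply this with $u=(\Delta_kV\hat h_k)^i$ and $u'=u_k^i-u$. By (8) and the inequality $\min(s,s^3)\le\min(s^2,s^3)$,

$$L^{-\alpha}|g(u_k^i)|\le CL^{-1}(1+\chi_k)|\hat h_k|\qquad(k<\tau).$$

By (9), we also have $|\Delta h_k|^2\le CL^{-1}(1+\chi_k)|\hat h_k|^2$. Insert these bounds and (8) into

$$\log\frac{|\hat h_{k+1}|}{|\hat h_k|}\le\frac{h_k^\top\Delta h_k}{|\hat h_k|^2}+\frac{|\Delta h_k|^2}{2|\hat h_k|^2}.$$

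After summation we obtain

$$\log\max_{k\le\tau\wedge L}|\hat h_k|\le C+L^{-\alpha}M^*+C\bar\chi,\tag{12}$$

where

$$M^*=\max_n\Big|\sum_{k<n}\frac{h_k^\top\Delta_kV\hat h_k}{|\hat h_k|^2}\Big|,\qquad\bar\chi=\frac1L\sum_{k<L}\chi_k.$$

The sum defining $M^*$ is a stochastic integral with bounded bracket, so $\mathbb P(M^*\ge s)\le2e^{-cs^2}$. For fixed $p$ and large $L$, (8) gives

$$\mathbb E_ke^{p\chi_k/L}\le1+\frac pL\,\mathbb E_k\big[(1+\xi_k^3)e^{pL^{-3/4}\xi_k^2}\big]\le1+\frac{C_p}L.$$

Hence $\mathbb Ee^{p\bar\chi}\le C_p$. By (12), every moment of $\max_{k\le\tau\wedge L}|\hat h_k|$ is bounded in $L$. Markov's inequality yields

$$\mathbb P(\tau\le L)\le C_nL^{-n}\qquad\text{for every }n.\tag{13}$$

It remains to control

$$\|h^*\mathbf 1_{\tau\le L}\|_p\le\|h^*\|_{2p}\,\mathbb P(\tau\le L)^{1/(2p)}.\tag{14}$$

**Step 2: equal slopes.** Suppose $a_+=a_-=a$. Distinguishing whether $|u|$ exceeds $L^{1/(1-\theta)}$, we get

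$$|\sigma(u)-au|\le C(1+|u|^\theta)\le C\big(|u|/L+L^{\theta/(1-\theta)}\big).$$

Therefore

$$|\Delta h_k-aL^{-\alpha}\Delta_kV\hat h_k|\le CL^{-1}(1+\xi_k)|\hat h_k|+CL^{\theta/(1-\theta)}.$$

By BDG, the numbers $N_n=\|\max_{k\le n}|\hat h_k|\|_{2p}$ satisfy

$$N_n^2\le CL^{2/(1-\theta)}+CL^{-1}\sum_{k<n}N_k^2.$$

Grönwall's lemma gives $\|h^*\|_{2p}\le CL^{1/(1-\theta)}$. By (13), the right side of (14) tends to zero.

**Step 3: the range $\alpha\ge1/6$.** By (8), $\mathbb E_ke^{s\xi_k}\le1+Cs$ for $0\le s\le1$. Iterating (9) gives

$$\|h^*\|_{2p}\le C\exp(CL^{1/2-\alpha})\le C\exp(CL^{1/3}).$$

By (8) again, $\mathbb Ee^{cL\bar\chi}\le2^L$. Since $\log R_L=\alpha\log L$, (12) implies for large $L$ that

$$\begin{aligned}\mathbb P(\tau\le L)&\le\mathbb P(M^*\ge cL^\alpha\log L)+\mathbb P(\bar\chi\ge c\log L)\\&\le2e^{-cL^{2\alpha}\log^2L}+e^{-L}\le3e^{-cL^{1/3}\log^2L}.\end{aligned}$$

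The right side of (14) again tends to zero, including at $\alpha=1/6$. Steps 2 and 3 cover every case of $(\star)$. ∎

### A.4 Proof of Theorem 3.4: divergence

**Step 1: proof of (a).** Assume $\gamma>0$; for $\gamma<0$, apply the argument to $-H^1$. Suppose that $\zeta>T$ almost surely. Writing $Q_1=Q_1(t,H_t)$, we have on $[0,T]$

$$dH^1_t=(\gamma Q_1+\ell_t)\,dt+\sqrt{Q_1}\,dw_t,\qquad|\ell_t|\le C\sqrt{Q_1},\qquad Q_1\ge c|\hat H_t|^2\ge c,$$

where $w$ is a Brownian motion.

Fix a large constant $K$. By Girsanov's theorem, $\tilde w_t=w_t-Kt$ is a Brownian motion under an equivalent measure. With $M=\int\sqrt{Q_1}\,d\tilde w$,

$$H^1_t\ge x^1+c(K-C)t+\gamma[M]_t+M_t.$$

Apply the maximal inequality to the supermartingale $\exp(-\gamma M-\gamma^2[M]/2)$. Under the new measure, $M+\gamma[M]/2\ge-1$ throughout $[0,T]$ with probability at least $1-e^{-\gamma}$. On this event,

$$H^1_t\ge Y_t:=x^1-1+c(K-C)t+\gamma[M]_t/2.$$

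The increasing function $Y$ thus satisfies $Y'\ge c'Y^2$ almost everywhere on $\{Y\ge0\}$, with $c'$ independent of $K$. Choose $K$ so that $x^1-1+c(K-C)T/2>2/(c'T)$. Then $Y$ becomes infinite before time $T$, a contradiction.

**Step 2: a change of measure.** Let $\alpha<1/6$ and $\epsilon=L^{\alpha-1/2}\log^2L$. Consider $\mathcal F_{t_{k+1}}$-measurable variables $\iota_k$ with $|\iota_k|\le2$ and $\mathbb E_k\iota_k=0$. For large $L$, the product $\Lambda=\prod_{k<L}(1+\epsilon\iota_k)$ is a probability density. Write $\tilde{\mathbb E}$ for the associated expectation. For integrable $\mathcal F_{t_{k+1}}$-measurable $Y$,

$$\tilde{\mathbb E}_kY=\mathbb E_kY+\epsilon\,\mathbb E_k[\iota_kY].$$

Since $\mathbb E\Lambda^2\le(1+4\epsilon^2)^L$, Cauchy–Schwarz gives

$$\log\|h_L\|_2\ge\log\tilde{\mathbb E}|h_L|-2L^{2\alpha}\log^4L=\log\tilde{\mathbb E}|h_L|-o(L^{1/2-\alpha}).\tag{15}$$

The last equality is where $\alpha<1/6$ is used.

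**Step 3: the lower bound in (b).** Given $\mathcal F_{t_k}$, the coordinates of $u_k$ are independent centered Gaussians of variance $r_{k,1}^2=(s_A^2|h_k|^2+s_b^2)/L$. Let $\lambda=|\kappa|s_A\sqrt d$ and fix $0<\delta<\min(\lambda,1)$. Lemma A.2 gives

$$\Big|\operatorname{sgn}(\kappa)\sqrt d\,m(r_{k,1})-\frac{\lambda|h_k|}{\sqrt L}\Big|\le\frac{\delta|h_k|}{\sqrt L}+C_\delta.\tag{16}$$

We choose a density that separates two coordinates without changing the conditional mean of their sum. Set $D_k=h_k^1-h_k^2$. Let $\varsigma_k=1$ if $D_k\ge0$ and $\varsigma_k=-1$ otherwise. With $\operatorname{sgn}0=0$, take

$$\iota_k=\varsigma_k\operatorname{sgn}\big(\sigma(u_k^1)-\sigma(u_k^2)\big).$$

Exchanging $u_k^1$ and $u_k^2$ changes the sign of $\iota_k$. Hence

$$\mathbb E_k\iota_k=0,\qquad\mathbb E_k\Big[\iota_k\sum_i\sigma(u_k^i)\Big]=0.\tag{17}$$

Since $|D_{k+1}|\ge\varsigma_kD_{k+1}$, Lemma A.2 gives

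$$\tilde{\mathbb E}_k|D_{k+1}|\ge|D_k|+c\epsilon L^{-\alpha}r_{k,1}\ge|D_k|+\frac{c\log^2L}{L}(1+|D_k|).$$

At $n=\lfloor\delta L\rfloor$ we therefore have $1+\tilde{\mathbb E}|D_n|\ge\exp(c\delta\log^2L)$. Thus $\tilde{\mathbb E}|h_n|$ grows faster than every power of $L$.

Now let $y_k=\operatorname{sgn}(\kappa)d^{-1/2}\,\tilde{\mathbb E}\sum_ih_k^i$, so that $y_k\le\tilde{\mathbb E}|h_k|$. By (16) and (17),

$$y_{k+1}-y_k\ge(\lambda-\delta)L^{-1/2-\alpha}\big(\tilde{\mathbb E}|h_k|-C'_\delta\sqrt L\big).\tag{18}$$

Summing (18) over $k<n$ gives $y_n\ge-|x|-C_\delta L$. Applying it at $k=n$ then gives $y_{n+1}\ge L$ for large $L$. At every later step, (18) multiplies $y_k-C'_\delta\sqrt L$ by at least $1+(\lambda-\delta)L^{-1/2-\alpha}$. By (15),

$$\liminf_{L\to\infty}L^{\alpha-1/2}\log\|h_L\|_2\ge(1-\delta)(\lambda-\delta).$$

**Step 4: the upper bound in (b).** Let $p\ge2$ and $N_k=(L^2+|h_k|^2)^{1/2}$. Taylor's formula, (9) and (16) give

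$$\mathbb E_kN_{k+1}^p\le N_k^p+pN_k^{p-1}|\mathbb E_k\Delta h_k|+\frac CLN_k^p\le N_k^p\Big(1+p(\lambda+\delta)L^{-1/2-\alpha}+\frac{C_\delta}L\Big).$$

Iterate, combine with Step 3, and let $\delta\to0$. This proves (7) for $p\ge2$.

For $0<p<2$, the upper bound follows from Jensen's inequality. The lower bound follows from Hölder's inequality $\|h_L\|_2\le\|h_L\|_p^\vartheta\|h_L\|_4^{1-\vartheta}$, where $1/2=\vartheta/p+(1-\vartheta)/4$.

**Step 5: proof of (c).** Let $Y_k=\sigma(u^1_k)-\mathbb E_k\sigma(u_k^1)$, and take $\iota_k=\operatorname{sgn}Y_k-\mathbb E_k\operatorname{sgn}Y_k$. Then $\mathbb E_k[\iota_k\sigma(u^1_k)]=\mathbb E_k|Y_k|$. For large $L$, Lemmas A.2 and A.3 yield

$$\tilde{\mathbb E}_k\Delta h_k^1\ge cL^{-\alpha}\phi(r_k)+\frac{c\log^2L-C}{L}|\hat h_k|.$$

Both terms on the right are nonnegative. Put $y_k=\tilde{\mathbb E}h_k^1$. The second term gives $y_{k+1}-y_k\ge c(1+|y_k|)L^{-1}\log^2L$. Hence $y_{\lfloor L/4\rfloor}\ge0$ and $y_{\lfloor L/2\rfloor}\ge L$ for large $L$. Since $\phi(r)\ge r-1$, the first term gives

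$$y_{k+1}-y_k\ge cL^{-1/2-\alpha}(y_k-\sqrt L).$$

Therefore $y_L\ge\exp(cL^{1/2-\alpha})$, and (15) proves (c).

**Step 6: failure of (2) and (3).** In case (a), the limit explodes with positive probability. So (2) fails, and Theorem 3.3 rules out the first bound in (3). In the remaining instances of (b) and (c), equation (5) is linear, so $H_1\in L^2$ while $\|h_L\|_2\to\infty$. Both assertions fail again.

Finally, if $(\star)$ fails and $d\ge2$, the Gaussian initialization falls under (a) or (b). This proves the equivalence. ∎

### A.5 Proof of Theorem 3.5

On $\{\zeta=\infty\}$, the convergence statements follow from Theorem 3.3. We therefore consider $\{\zeta\le1\}$. The proof uses parameters $\epsilon\in(0,1/2)$ and $R$, on which the constants $c,C$ do not depend. We let $L\to\infty$ first, then $R\to\infty$, and finally $\epsilon\to0$.

Put $\mu_k=\mathbb E_k\Delta h_k$. Lemmas A.2 and A.3 give

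$$\mu_k^i=m(r_{k,i})\Big[1+O\Big(\omega(1/L)+\frac1{\min(|\hat h_k|,\sqrt L)}\Big)\Big].\tag{19}$$

Consequently there is $R_0\ge1$ such that, for large $L$,

$$\mu_k^i\asymp|h_k|\min(|h_k|,\sqrt L)/L\qquad\text{whenever }|h_k|\ge R_0.\tag{20}$$

**Step 1: the limit explodes inside a cone.** Let $J_t=\int_0^t|\hat H_s|^2ds$. The martingale part of $H^i$ has bracket $\int_0^tQ_i\,ds\asymp J_t$, and it is a Brownian motion run at this clock. The integrated linear drift is $O(\sqrt{J_t})$, while the integrated quadratic drift is $\asymp J_t$.

If $J$ stayed bounded as $t\uparrow\zeta$, then so would $H$. Hence $J_t\to\infty$, and the martingale part is $o(J_t)$. It follows that $cJ_t\le H_t^i\le CJ_t$ for all $i$ and all $t$ close enough to $\zeta$.

Consider the convex cone

$$\mathcal K=\{v\in(0,\infty)^d:\max_iv^i\le K\min_iv^i\}.$$

We can fix a deterministic $K$ with three properties:

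- almost surely on $\{\zeta\le1\}$, the point $H_{\rho_R}$ is interior to $\mathcal K$ for all large $R$;
- $\mu_k\in\mathcal K$ whenever (20) applies;
- $F_t(v)\in\mathcal K$ for all $t$ and all $v\ne0$.

Take $R>\max(4R_0,|x|)$. The index $k_0=\lceil L\rho_R\rceil$ is a stopping time for $(\mathcal F_{t_k})$. Set

$$\Omega_0=\Big\{k_0\le L,\quad h_{k_0}\in\mathcal K,\quad|h_{k_0}|\ge R/2,\quad\max_{k\le k_0}|h_k|\le2R\Big\}.$$

Theorem 3.3, applied with radius $R+1$, shows that

$$\lim_{R\to\infty}\limsup_{L\to\infty}\mathbb P(\{\zeta\le1\}\setminus\Omega_0)=0.\tag{21}$$

**Step 2: the network stays close to its predictable part.** On $\Omega_0$, define

$$P_k=h_{k_0}+\sum_{j=k_0}^{k-1}\mu_j,\qquad e_k=\frac{h_k-P_k}{|P_k|}.$$

Let $\tau$ be the first $k\in[k_0,L]$ with $|e_k|>\epsilon$, or $\infty$ if there is none. For $k_0\le k<\tau\wedge L$, induction with (20) gives $|P_k|\ge R/2$, $|h_k|\ge R_0$, $P_{k+1}\in\mathcal K$, and

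$$1+\frac{c\min(|P_k|,\sqrt L)}L\le\frac{|P_{k+1}|}{|P_k|}\le1+\frac C{\sqrt L}.\tag{22}$$

For these $k$,

$$e_{k+1}=\frac{|P_k|}{|P_{k+1}|}e_k+\nu_k,\qquad\nu_k=\frac{\Delta h_k-\mu_k}{|P_{k+1}|}.$$

The vector $P_{k+1}$ is $\mathcal F_{t_k}$-measurable. Hence $\mathbb E_k\nu_k=0$, and (9) gives $\mathbb E_k|\nu_k|^4\le CL^{-2}$. For $L\ge R^2$, the coefficient of $e_k$ is at most $1-cR/L$. Expanding the second and fourth powers, we obtain

$$\mathbb E_k|e_{k+1}|^2\le\Big(1-\frac{cR}L\Big)|e_k|^2+\frac CL,\qquad\mathbb E_k|e_{k+1}|^4\le|e_k|^4+\frac{C|e_k|^2}L+\frac C{L^2}.$$

Let $I_k$ be the indicator of $\Omega_0\cap\{k_0\le k<\tau\}$, an event in $\mathcal F_{t_k}$. Since $e_{k_0}=0$, we have $I_{k+1}|e_{k+1}|^2\le I_k|e_{k+1}|^2$. The first inequality thus gives $\mathbb E[I_k|e_k|^2]\le C/R$ for every $k$. Multiply the second by $I_k$, take expectations and sum. This yields

$$\epsilon^4\,\mathbb P(\Omega_0\cap\{\tau\le L\})\le\mathbb E\big[\mathbf 1_{\Omega_0}|e_{\tau\wedge L}|^4\big]\le C/R.\tag{23}$$

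By (21) and (23), it suffices to work on $\Omega_0\cap\{\tau=\infty\}$. The rest of the proof is deterministic.

**Step 3: proof of (i).** While $|P_k|\le\sqrt L$, (22) gives $|P_k|^{-1}-|P_{k+1}|^{-1}\ge c/L$. Since $|P_{k_0}|\ge R/2$, this phase lasts at most $CL/R$ steps. A further $C\sqrt L\log L$ steps bring $|P_k|$ above $L$. So, for a constant $C_1$ and large $L$,

$$|P_k|\ge L\qquad\text{for }k_1\le k\le L,\qquad k_1=k_0+\lceil C_1L/R\rceil.$$

Put $k_2=k_1+\lceil L^{3/4}\rceil$. For $\lfloor Lt\rfloor\le k_2$, the definition of $\Omega_0$ and the upper bound in (22) give

$$0\le G_t^L\le C/R+o(1).\tag{24}$$

For $k\ge k_1$, (22) places each increment of $L^{-1/2}\log|P_k|$ between $c_-/L$ and $c_+/L$. In this range $\log|\hat h_k|-\log|P_k|$ is bounded. Finally, $k_2/L\to\rho_R+C_1/R$, which tends to $\zeta$ as $R\to\infty$. This proves (i).

**Step 4: the eigenvector.** Assume now that the entries of each $S_t^i$ are nonnegative. Brouwer's theorem, applied to $v\mapsto F_t(v)/\sum_iF^i_t(v)$ on the simplex, provides an eigenvector. After normalization, it is a unit vector $v_t\in\mathcal K$ with eigenvalue $\lambda_t\asymp1$.

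On $\mathcal K$ we have

$$\partial_jF_t^i(v)=\kappa\frac{(S_t^iv)^j}{\sqrt{v^\top S^i_tv}}\ge\frac{cv^j}{|v|}\ge c.$$

For $z\in\mathcal K$, let $\ell^-$ and $\ell^+$ be the minimum and maximum of the ratios $z^i/v_t^i$. Integrate the derivative bound along the segments from $\ell^-v_t$ to $z$ and from $z$ to $\ell^+v_t$. For every $i$, this gives

$$\lambda_t\ell^-+c(\ell^+-\ell^-)\le\frac{F_t^i(z)}{v_t^i}\le\lambda_t\ell^+-c(\ell^+-\ell^-).\tag{25}$$

Any positive eigenvector $z$ lies in $\mathcal K$. If it had $\ell^+>\ell^-$, then (25) at the two extreme coordinates would make its eigenvalue both larger and smaller than $\lambda_t$. This proves uniqueness. By uniqueness and compactness, $(\lambda_t,v_t)$ depends continuously on $(S_t^i)_i$, and hence on $t$.

**Step 5: proof of (ii).** Fix $t$ with $n=\lfloor Lt\rfloor\ge k_2$. Consider the indices $n-\lceil L^{3/4}\rceil\le k\le n$ with $k<L$. They satisfy

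$$r_{k,i}\ge c\sqrt L,\qquad|h_k-P_k|\le\epsilon|P_k|,\qquad|t_k-t|\le3L^{-1/4}.$$

By (19), Lemma A.2 and Hypothesis B, for large $L$ and uniformly in $t$,

$$\sqrt L\,(P^i_{k+1}-P^i_k)=(1+O(\epsilon))F_t^i(P_k).\tag{26}$$

Let $\ell_k^\pm$ be the extreme ratios $P_k^i/v_t^i$, and set $\varrho_k=\log(\ell_k^+/\ell_k^-)\in[0,2\log K]$. From (25) and (26),

$$\sqrt L\log\frac{\ell^-_{k+1}}{\ell^-_k}\ge\lambda_t+c\varrho_k-C\epsilon,\qquad\sqrt L\log\frac{\ell^+_{k+1}}{\ell^+_k}\le\lambda_t-c\varrho_k+C\epsilon.$$

Subtracting gives $\varrho_{k+1}\le(1-c/\sqrt L)\varrho_k+C\epsilon/\sqrt L$. After $\lceil L^{3/4}\rceil$ steps we get $\varrho_n\le C\epsilon$. Hence $P_n/|P_n|$ and $h_n/|h_n|$ are within $C\epsilon$ of $v_t$.

If $n<L$, (25) and (26) at $k=n$ now give

$$\sqrt L\log\frac{|P_{n+1}|}{|P_n|}=\lambda_t+O(\epsilon).$$

This holds for every $t\in[k_2/L,1)$, with $n=\lfloor Lt\rfloor$. Integrating in $t$ and using (24), we obtain

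$$\sup_t\Big|G_t^L-\int_{\zeta\wedge t}^t\lambda_s\,ds\Big|\le C\big(\epsilon+R^{-1}+\zeta-\rho_R\big)+o(1).$$

Taking the limits in the stated order proves both assertions of (ii). ∎

### A.6 Optimality of the rates

For $\alpha=0$ we use the Lévy area argument of Clark and Cameron (1980). Take $\gamma=0$ and the Gaussian initialization. With $w=B^A_{11}$ and $w'=B^b_1$, set

$$\mathcal A=\sum_{k<L}\int_{t_k}^{t_{k+1}}\big[(w'_t-w'_{t_k})\,dw_t-(w_t-w_{t_k})\,dw'_t\big].$$

Reversing the order of the Brownian increments inside each interval preserves the law of the path and the weights $(\Theta_k)$, and it changes the sign of $\mathcal A$. Thus $\mathcal A$ is orthogonal to every square integrable function of the weights. The Itô isometry gives

$$\mathbb E\mathcal A^2=\frac1L,\qquad\mathbb E[H_1^1\mathcal A]=\sum_k\int_{t_k}^{t_{k+1}}s_As_b(t-t_k)\,dt=\frac{s_As_b}{2L}.$$

By Cauchy–Schwarz, every function $Y$ of the weights satisfies $\|H_1-Y\|_2\ge s_As_b/(2\sqrt L)$.

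For $\alpha>0$, take $d=1$, $A_k=0$ and $\beta=1-\alpha$. If the $b_k$ are standard Brownian increments, then $H_1=x$ and $\operatorname{Var}(h_L)\sim L^{-2\alpha}$. If instead $b_k=L^{\alpha-1}$ and $\gamma\ne0$, then

$$h_L-H_1=L^{1-\alpha}\sigma(L^{\alpha-1})-1\sim\gamma L^{\alpha-1}.$$

Both examples have $\eta_L=0$, so the exponent $\min(\alpha,1-\alpha)$ is optimal. ∎
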